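# A Short Proof of the Particle Approximation Error Bound for Mean Field Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda (2024) showed that replacing an entropy-regularized mean-field neural network by $N$ particles raises the optimal objective value by at most $LR^2/(2N)$, and that this gap controls the Kullback–Leibler divergence between the two solutions. The existing arguments start from the self-consistent Gibbs equation for the mean-field solution and expand the risk around it using a Bregman divergence. We give a proof that needs neither step. It tests each of the two minimization problems at a distribution built from the solution of the other: a product in one direction and a mixture in the other. Both inequalities follow with the original constants, and the regularity assumption on the first variation of the risk can be deleted. As an application, we obtain a bound for non-differentiable losses.

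## 1 Introduction

Noisy gradient descent for an infinitely wide two-layer neural network is associated with the objective

$$\mathcal L(\mu)=F(\mu)+\lambda\,\mathrm{Ent}(\mu),\tag{1}$$

where $\mu$ is the distribution of the parameters of a neuron, $F$ is a regularized risk, and $\mathrm{Ent}$ is the negative entropy (Mei et al., 2018; Hu et al., 2021). For a network of width $N$, the corresponding objective depends on the joint law $P$ of the neurons $\mathbf X=(X^1,\dots,X^N)$:

$$\mathcal L^{(N)}(P)=N\,\mathbb E_{\mathbf X\sim P}[F(\mu_{\mathbf X})]+\lambda\,\mathrm{Ent}(P),\qquad \mu_{\mathbf X}=\frac1N\sum_{i=1}^N\delta_{X^i}.\tag{2}$$

Let $\mu_*$ and $\mu_*^{(N)}$ be the respective minimizers. The particle approximation error $\frac1N\mathcal L^{(N)}(\mu_*^{(N)})-\mathcal L(\mu_*)$ is the part of the objective gap that longer training cannot remove.

Chen et al. (2022) and Suzuki et al. (2023) bounded this error in terms of a logarithmic Sobolev constant, whose available estimates degrade exponentially in $1/\lambda$. For risk minimization, Nitanda (2024) obtained the bound $LR^2/(2N)$, which involves only the smoothness $L$ of the loss and the second moment $R^2$ of a neuron. The same theorem bounds the error from below by $\frac\lambda N\mathrm{KL}(\mu_*^{(N)}\|\mu_*^{\otimes N})$, and hence gives propagation of chaos at equilibrium. Chewi et al. (2024) and Nitanda et al. (2025) developed the argument further. All three works reach the KL divergence through the optimality equation

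$$\mu_*\propto\exp\Big(-\frac1\lambda\frac{\delta F(\mu_*)}{\delta\mu}\Big),\tag{3}$$

which is a separate theorem with its own regularity hypotheses.

### 1.1 Contributions

- We prove both inequalities of Nitanda (2024, Theorem 1) using only the minimality of $\mu_*$ and $\mu_*^{(N)}$ (Theorem 1). The proof contains no first variation, Gibbs distribution, partition function or Bregman divergence. Its tools are Jensen's inequality, Fatou's lemma and the variance of a sample mean.
- The proof does not use Assumption 1 of that paper, which requires $\nabla\frac{\delta F_0}{\delta\mu}$ to be bounded and Lipschitz for the unregularized risk $F_0$. The lower bound does not even need a differentiable loss, so the method also covers the hinge and absolute losses (Corollary 1).

The strategy is to let each solution compete in the other problem. Drawing $N$ independent neurons from $\mu_*$ gives a competitor for (2), and this yields the upper bound. Mixing a small amount of the one-particle marginal of $\mu_*^{(N)}$ into $\mu_*$ gives a competitor for (1), and this yields the lower bound. The KL divergence appears when the entropy of the mixture is written out.

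Both devices are classical. The first is Maurey's sampling argument (see Barron, 1993; Mei et al., 2018), and our variance estimate is the one in Nitanda (2024). The second comes from the proofs of the Pythagorean inequality for information projections by Csiszár (1975) and Topsøe (1979). Csiszár (1984) derived an $N$-particle inequality of the same type for a sample conditioned on its empirical measure lying in a convex set. Our contribution is to apply the mixture directly to (1) and (2), where one computation replaces both the derivation of (3) and the identities built on it.

### 1.2 Notations

We write $\mathcal P_2(\mathbb R^k)$ for the probability distributions on $\mathbb R^k$ with finite second moment, and $\langle f,\rho\rangle=\int f\,\mathrm d\rho$. A distribution and its Lebesgue density share one symbol. We set $\mathrm{Ent}(\rho)=\langle\log\rho,\rho\rangle$, with the value $+\infty$ if there is no density. For probability densities $p$ and $q$,

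$$\mathrm{KL}(p\|q)=\int p\log\frac pq=\int\Big(p\log\frac pq-p+q\Big),\tag{4}$$

with the usual conventions at zero. The last integrand is nonnegative.

## 2 Preliminaries

This section fixes the model and recalls how the bound has been proved so far.

### 2.1 Problem setting

A neuron with parameter $x\in\mathbb R^d$ outputs $h(x,z)$ on input $z$, and the network outputs $h_\mu(z)=\langle h(\cdot,z),\mu\rangle$. Given data $(z_j,y_j)_{j=1}^n$, losses $\ell_j=\ell(\cdot,y_j):\mathbb R\to\mathbb R$ and coefficients $\lambda,\lambda'>0$, we use (1) and (2) with

$$F(\mu)=F_0(\mu)+\lambda'\,\mathbb E_{X\sim\mu}\|X\|_2^2,\qquad F_0(\mu)=\frac1n\sum_{j=1}^n\ell_j(h_\mu(z_j)).$$

We keep the standing conventions of Nitanda (2024). Each $h(\cdot,z_j)$ is integrable under every $\mu\in\mathcal P_2(\mathbb R^d)$, so that $F$ is real-valued. The objectives have minimizers $\mu_*\in\mathcal P_2(\mathbb R^d)$ and $\mu_*^{(N)}\in\mathcal P_2(\mathbb R^{dN})$. That paper also describes $\mu_*^{(N)}$ by its density, proportional to $\exp(-NF(\mu_{\mathbf x})/\lambda)$, but we will not need the formula.

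**Assumption 1.** Each $\ell_j$ is convex.

**Assumption 2.** There are constants $L,R\ge0$ such that, for every $j$,

- (a) $\ell_j(b)\le\ell_j(a)+\ell_j'(a)(b-a)+\frac L2(b-a)^2$ for all $a,b\in\mathbb R$;
- (b) $\mathbb E_{X\sim\mu_*}[h(X,z_j)^2]\le R^2$.

Together these are Assumption 3 of Nitanda (2024), required only at the data points.

Every term in (1) and (2) takes values in $(-\infty,+\infty]$. For the risk, this is because a convex loss has an affine minorant. For the entropy, applying $\log u\le u$ to $u=e^{-\|x\|_2^2}/\rho(x)$ gives $-\rho\log\rho\le\|x\|_2^2\,\rho+e^{-\|x\|_2^2}$. Thus the negative part of $\log\rho$ satisfies

$$\langle(\log\rho)_-,\rho\rangle<\infty\quad\text{for every density }\rho\in\mathcal P_2(\mathbb R^k).\tag{5}$$

In particular $\mathcal L(\mu_*)$ is finite, by comparison with a Gaussian.

### 2.2 Earlier proofs of the finite-particle approximation bound

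Nitanda (2024) quotes (3) from the literature and introduces the proximal Gibbs distribution and the Bregman divergence $B_F$ of $F$. Two identities (Proposition 1 there) then express objective gaps through $B_F$ and KL divergences. The lower bound follows from $B_F\ge0$, and the upper bound from estimating the mean of $B_F$ under $\mu_*^{\otimes N}$. For smooth convex $F$, the lower bound already appears in Chen et al. (2022, Theorem 2.6).

The shortest version we know is that of Chewi et al. (2024, Theorems 7 and 8), which bounds the KL divergence and allows a different confining potential for each particle. Starting from (3), they write

$$\mu_*^{(N)}(\mathbf x)\propto\exp\big(-NB_F(\mu_{\mathbf x},\mu_*)/\lambda\big)\,\mu_*^{\otimes N}(\mathbf x),$$

bound the normalizing constant by Jensen's inequality, and finish with the variance estimate. Nitanda et al. (2025, Lemma 1) reuse the Bregman identity and obtain an upper bound through conditional Gibbs distributions.

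The first two of these arguments are short once (3) is granted. A complete proof along these lines must, however, also show that the minimizer satisfies (3); see Hu et al. (2021) or Chen et al. (2022, Proposition 4.4). The standard way to do so is to perturb $\mu_*$ along mixtures. We show that such a perturbation already gives the $N$-particle inequality.

## 3 Main results

We state the bound and then a consequence of its proof.

### 3.1 Particle approximation error without regularity of the first variation

**Theorem 1.** *Under Assumptions 1 and 2, for every $N\ge1$,*

$$\frac\lambda N\,\mathrm{KL}\big(\mu_*^{(N)}\,\|\,\mu_*^{\otimes N}\big)\;\le\;\frac1N\mathcal L^{(N)}(\mu_*^{(N)})-\mathcal L(\mu_*)\;\le\;\frac{LR^2}{2N}.$$

This is Theorem 1 of Nitanda (2024) with its regularity hypothesis removed. That hypothesis generally fails for ReLU neurons $h(x,z)=\max\{x^\top z,0\}$ with the squared loss, a case that Theorem 1 covers (the Appendix checks that the minimizers exist). The complete proof is in Section 4.

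### 3.2 Application: non-differentiable losses

For the hinge or absolute loss, the first variation in (3) need not exist. Our proof changes in only one line.

**Corollary 1.** *Suppose that each $\ell_j$ is convex and $G$-Lipschitz and that Assumption 2(b) holds. Then*

$$\frac\lambda N\,\mathrm{KL}\big(\mu_*^{(N)}\,\|\,\mu_*^{\otimes N}\big)\le\frac1N\mathcal L^{(N)}(\mu_*^{(N)})-\mathcal L(\mu_*)\le\frac{GR}{\sqrt N}.$$

*Proof.* Assumption 2(a) is used only in the last line of (6) below. Replace that line by the estimate $\mathbb E[\ell_j(S_j)-\ell_j(m_j)]\le G\,\mathbb E|S_j-m_j|\le GR/\sqrt N$. ∎

## 4 Proof of Theorem 1

**Upper bound: test $\mathcal L^{(N)}$ at a product.** Let $\mathbf X\sim\mu_*^{\otimes N}$. The output $S_j=h_{\mu_{\mathbf X}}(z_j)$ is an average of $N$ i.i.d. variables, so it has mean $m_j=h_{\mu_*}(z_j)$ and variance at most $R^2/N$. The entropy and second-moment terms of $\frac1N\mathcal L^{(N)}(\mu_*^{\otimes N})$ equal those of $\mathcal L(\mu_*)$. By minimality of $\mu_*^{(N)}$,

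$$\begin{aligned}
\frac1N\mathcal L^{(N)}(\mu_*^{(N)})-\mathcal L(\mu_*)
&\le\frac1N\mathcal L^{(N)}(\mu_*^{\otimes N})-\mathcal L(\mu_*)
=\frac1n\sum_{j=1}^n\mathbb E\big[\ell_j(S_j)-\ell_j(m_j)\big]\\
&\le\frac L{2n}\sum_{j=1}^n\mathrm{Var}(S_j)\le\frac{LR^2}{2N}.
\end{aligned}\tag{6}$$

The last line uses Assumption 2(a), whose linear term has mean zero.

**Lower bound: test $\mathcal L$ at a mixture.** Now let $\mathbf X\sim P=\mu_*^{(N)}$. By (6), $\mathcal L^{(N)}(P)$ is finite, and hence so is $\mathrm{Ent}(P)$. Let $\nu=\mathbb E[\mu_{\mathbf X}]$ be the average of the $N$ marginals of $P$, and put

$$\rho_t=(1-t)\mu_*+t\nu\in\mathcal P_2(\mathbb R^d),\qquad 0<t<1.$$

Network outputs and second moments are linear in the distribution, so Jensen's inequality for each $\ell_j$ gives

$$F(\rho_t)\le(1-t)F(\mu_*)+t\,\mathbb E[F(\mu_{\mathbf X})].\tag{7}$$

Since $\log\rho_t^{\otimes N}(\mathbf x)=\sum_i\log\rho_t(x^i)$, the entropy of the mixture is

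$$\begin{aligned}
\mathrm{Ent}(\rho_t)&=(1-t)\langle\log\rho_t,\mu_*\rangle+\frac tN\langle\log\rho_t^{\otimes N},P\rangle\\
&=(1-t)\big[\mathrm{Ent}(\mu_*)-\mathrm{KL}(\mu_*\|\rho_t)\big]+\frac tN\big[\mathrm{Ent}(P)-\mathrm{KL}(P\|\rho_t^{\otimes N})\big].
\end{aligned}\tag{8}$$

The first splitting is justified by (5) for $\rho_t$, and the second by the finiteness of $\mathrm{Ent}(\mu_*)$ and $\mathrm{Ent}(P)$. Add $\lambda$ times (8) to (7) and use $\mathrm{KL}(\mu_*\|\rho_t)\ge0$. By minimality of $\mu_*$,

$$\mathcal L(\mu_*)\le\mathcal L(\rho_t)\le(1-t)\mathcal L(\mu_*)+\frac tN\Big[\mathcal L^{(N)}(P)-\lambda\,\mathrm{KL}(P\|\rho_t^{\otimes N})\Big].$$

Rearranging and dividing by $t$ gives

$$\frac\lambda N\,\mathrm{KL}(P\|\rho_t^{\otimes N})\le\frac1N\mathcal L^{(N)}(P)-\mathcal L(\mu_*).$$

As $t\downarrow0$, the densities $\rho_t^{\otimes N}$ converge pointwise to $\mu_*^{\otimes N}$. Fatou's lemma in (4) therefore gives the same bound for $\frac\lambda N\mathrm{KL}(P\|\mu_*^{\otimes N})$. ∎

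## Conclusion and Discussion

The two inequalities in Nitanda's theorem follow from the two minimality properties, one each. Smoothness of the loss is used only for the upper bound, and convexity gives the lower bound. The key identity (8) is an $N$-particle form of Topsøe's compensation identity, to which it reduces when $N=1$.

The lower bound used nothing about $P\in\mathcal P_2(\mathbb R^{dN})$ except $\mathcal L^{(N)}(P)<\infty$. It therefore also applies to the law of the particles during training, which is the form needed for Wasserstein propagation of chaos in Nitanda (2024, Corollary 2). The argument is static, however, and says nothing about how fast training approaches $\mu_*^{(N)}$. The convergence rates in the works above still rest on logarithmic Sobolev inequalities.

## Appendix: Auxiliary results

This appendix is not used in the proof of Theorem 1. It checks that the minimizers exist in the additional examples of Section 3.

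**Lemma 1.** *Suppose that each $\ell_j$ is convex and nonnegative, and that each $h(\cdot,z_j)$ is continuous with at most linear growth. Then $\mu_*$ and $\mu_*^{(N)}$ exist, and Assumption 2(b) holds for some finite $R$.*

*Proof.* Let $\gamma=\mathcal N(0,\frac{\lambda}{2\lambda'}I_d)$. On $\mathcal P_2(\mathbb R^d)$, the objective $\mathcal L$ equals $F_0+\lambda\,\mathrm{KL}(\cdot\|\gamma)$ up to an additive constant. Since $F_0\ge0$, a minimizing sequence lies in a sublevel set $K$ of $\mathrm{KL}(\cdot\|\gamma)$. This functional is weakly lower semicontinuous with weakly compact sublevel sets (Dupuis and Ellis, 1997, Lemma 1.4.3).

The entropy inequality $\langle f,\mu\rangle\le\mathrm{KL}(\mu\|\gamma)+\log\langle e^f,\gamma\rangle$ with $f=\frac{\lambda'}{2\lambda}\|\cdot\|_2^2$ bounds second moments uniformly on $K$. Each $h(\cdot,z_j)$ is thus uniformly integrable over $K$, so $F_0$ is weakly continuous there and the minimum is attained. Linear growth then gives Assumption 2(b).

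Finally, $0<e^{-NF(\mu_{\mathbf x})/\lambda}\le e^{-\lambda'\|\mathbf x\|_2^2/\lambda}$, so $e^{-NF(\mu_{\mathbf x})/\lambda}$ normalizes to a density $Q\in\mathcal P_2(\mathbb R^{dN})$. Since $\mathcal L^{(N)}$ equals $\lambda\,\mathrm{KL}(\cdot\|Q)$ up to an additive constant, $Q$ is its minimizer. ∎
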